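\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathsf{E}}
\newcommand{\bE}{\bar{\mathsf{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sy}{\mathsf{y}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Using grouped estimating equations to estimate coefficient ratios efficiently under unknown ergodic spatial errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study binary and count responses on a regular lattice. They depend on linear indices through an unknown analytic link and an unobserved error field. The error field is stationary, ergodic and independent of the regressors. Its law is unknown, and no mixing condition is placed on it. The regressors have an unknown stationary law that is $\rho^*$-mixing, both unconditionally and given the indices. Under moment, density and identification conditions, we derive the local asymptotic minimax bound for the ratios of the slope coefficients, and we construct a grouped estimator that attains it. Knowing the joint law of the errors would not lower the bound. When the conditional mean of a site's regressors given all indices is affine in its own index, knowing the link as well would not lower it. In that case the estimator has full-likelihood efficiency without any model for the dependence. In Poisson and Probit examples its asymptotic variance is smaller, by an arbitrarily large factor, than that of GEE with the true covariance matrix. Its standard errors need no spatial kernel. Subject to moment and identification conditions, they remain valid for nonrandom, nonstationary errors.

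\medskip\noindent\textbf{keywords:} generalized estimating equations; adaptive estimation; spatial dependence; index models; count data; binary response data
\end{abstract}

\section{Introduction}

Binary and count outcomes recorded at nearby places usually share unobserved determinants. A researcher who wants the regression coefficients then seems to face a choice. Maximum likelihood uses all the information in the sample, but it needs the joint law of the error field. Pooled quasi-maximum likelihood needs only the conditional mean, but it makes no use of the dependence.

Two intermediate methods work with small groups of neighbors. Wang, Iglesias and Wooldridge (2013) use the Probit likelihoods of pairs. Lu, Wang and Wooldridge (2018) drop the bivariate specification and apply the generalized estimating equations (GEE) of Liang and Zeger (1986) within groups. They study consistency and asymptotic normality, and they report efficiency gains in simulations. Their paper is our starting point. It raises the question of how much of the gap to the full likelihood can be closed without specifying the dependence. One could model the covariance of the entire sample, as Lin and Clayton (2005) do. We show that even the true covariance matrix can leave an arbitrarily large gap.

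Our main result is that, for ratios of coefficients, ignorance of the dependence need not cost anything asymptotically. We keep the groups and change the response. The response of a group becomes the indicator of its whole outcome pattern. The pattern probabilities are learned by comparing groups within the single observed sample. The result requires stationary ergodic errors that are independent of the regressors, a smooth link, and weakly dependent regressors with a continuously distributed index. The errors may be non-Gaussian and may have arbitrarily long memory.

The closest efficiency results are for independent observations. Cosslett (1987) computes the bound for binary choice with an unknown link, and Klein and Spady (1993) attain it. Lee (1995) treats several indices, and Delecroix, H\"ardle and Hristache (2003) treat general conditional laws. Our bound reduces to the single-index bound when sites are independent. Adaptive estimation in the sense of Bickel (1982) has been extended to dependent data by, among others, Steigerwald (1992) for ARMA errors and Robinson (2010) for spatial autoregressions. Those methods recover independent innovations from residuals, which cannot be done here. Local asymptotic normality with a latent process is known for hidden Markov chains (Bickel and Ritov, 1996). Its proof uses the fact that the hidden chain still mixes given the observations. For random fields this can fail even under finite-range dependence (Rebeschini and van Handel, 2015). Chamberlain (1987) and, for time series, Sueishi (2026) obtain efficiency bounds for models defined by moment restrictions. Our gain over GEE does not conflict with such bounds, because it uses the independence of errors and regressors.

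The paper makes three contributions. First, we derive the efficiency bound with no mixing condition on the errors, and show that it holds even when their law is known (Theorem \ref{t1}). The key is that continuous variation in the indices forces distant scores to be nearly uncorrelated given the data. Second, we construct one estimator, with explicit tuning sequences, that attains the bound at every law satisfying our assumptions (Theorem \ref{t2}). The ergodic theorem has no rate, so the law of a growing group need not be estimable. We work instead with the empirical law of the realized errors, in the spirit of Robbins (1951), and prove that its score approaches the score of the infinite field. Third, we show that the resulting confidence sets remain valid without stationarity of the errors (Theorem \ref{t3}).

The scope has three limits. The sites form a regular lattice. The intercept and the overall scale are absorbed by the unknown link, and we make no claim about them. The tuning sequences are chosen for the proofs, and we make no finite-sample claim.

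Section \ref{s2} defines the model and the estimator. Section \ref{s3} treats count and binary data. Section \ref{s4} gives the assumptions and theorems. All proofs are in Section \ref{s5}.

\section{Methodology}\label{s2}

\subsection{Notation and definition}

We observe $(y_i,x_i)$ for $i\in D=\{1,\dots,N\}^d$, and $n=N^d\to\infty$. Write $x_i=(w_i,z_i)\in\R\times\R^p$ and
\[
t_i(\theta)=w_i+z_i^\top\theta,\qquad t_i=t_i(\theta_0).
\]
Thus $\theta_0$ contains the coefficients of $z_i$ divided by that of $w_i$. It lies in a known compact set $\Theta$. The letters $X,Y,Z,T,T(\theta)$ and $e$ denote whole fields on $\Z^d$, and $t_A=(t_i)_{i\in A}$. Distances on $\Z^d$ use the maximum norm. Elsewhere $|\cdot|$ is the Euclidean norm or a cardinality, $\|\cdot\|_q$ is the $L^q$ norm, and $C$ is a generic constant.

\begin{itemize}
\item[A.1)] $X$ is stationary and independent of the error field $e$, whose entries lie in a standard Borel space. Given $(X,e)$, the responses are independent, take values in $\{0,1\}$ or in $\{0,1,2,\dots\}$, and satisfy
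\begin{equation}\label{model}
P(y_i=y\mid X,e)=f(y\mid t_{i+\cN},e_i),\qquad \cN=\{-r,\dots,r\}^d .
\end{equation}
\end{itemize}
The link $f$, the radius $r<\infty$, and the laws of $X$ and $e$ are unknown. The usual index models have $r=0$. A positive $r$ allows spillovers from neighbors' indices.

\begin{definition}
A field $V$ is $\rho^*$-mixing with coefficients $\rho(m)\downarrow0$ if, for all finite sets $A,B$ at distance at least $m$, square integrable functions of $V_A$ and of $V_B$ have correlation at most $\rho(m)$.
\end{definition}

Put $f_j=f(y_j\mid t_{j+\cN},e_j)$ and $\lambda_j=\nabla\log f_j$, where $\nabla$ acts on the indices. For stationary $e$, define
\[
\zeta_i=\sum_{j\in i+\cN}\frac{\partial\log f_j}{\partial t_i},\qquad s_i=\E[\zeta_i\mid Y,T],\qquad \mu_i=\E[z_i\mid T],\qquad \xi_i=z_i-\mu_i .
\]
Here $\zeta_i$ would be the score for $t_i$ if $e$ were observed, and $s_i$ is its best prediction from all outcomes and indices. The efficient score and the information will be
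\begin{equation}\label{score}
\Delta_n=n^{-1/2}\sum_{i\in D}\xi_is_i,\qquad J=\lim_{n\to\infty}\E\,\Delta_n\Delta_n^\top .
\end{equation}

\subsection{The grouped estimating equations}

Set
\[
\ell=\lceil(\log\log n)^{1/d}\rceil,\quad L=\ell^d,\quad \gamma=1/100,\quad b=n^{-\gamma/L},\quad \eta=b^{1/4}.
\]
The groups $B_1,\dots,B_G\subset D$ are cubes of side $\ell$, placed on a grid of period $\ell+\lceil\sqrt\ell\rceil$. Hence $GL/n\to1$. The core $B_g^\circ$ is $B_g$ without a boundary layer of width $\lceil\sqrt\ell\rceil$. The pattern of group $g$ is $\sy_g=(\min\{y_i,\ell\})_{i\in B_g^\circ}$. Let $\phi_g$ be the vector of indicators of all possible patterns. Stack the indices of the group in $T_g(\theta)\in\R^L$ and its regressors $z_i^\top$ in the $L\times p$ matrix $Z_g$. Write $T_g=T_g(\theta_0)$.

Cover $[-\log^3n,\log^3n]^L$ by a grid of cubes $c$ of side $b$, called cells, with centers $t^c$. Let $P_c(t)$ be the vector of monomials in $(t-t^c)/b$ of degree at most $100L$, multiplied by $1\{t\in c\}$. Given a preliminary value $\vartheta$, compute
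\[
\hat\Sigma_c=\frac1G\sum_gP_c(T_g(\vartheta))P_c(T_g(\vartheta))^\top,\qquad
\hat\omega_c=\min\{1,(n^{2\gamma}\lambda_{\min}(\hat\Sigma_c)-1)_+\}.
\]
Keep the groups for which $T_g(\vartheta)$ lies in a cell with $\hat\omega_c>0$. In each such cell, regress $\phi_g$ and every entry of $Z_g$ on $P_c(T_g(\vartheta))$ by least squares. Call the fitted polynomials $\hat\pi_c$ and $\hat\Pi_c$, and put $\hat Z_g=Z_g-\hat\Pi_c(T_g(\vartheta))$. This is the partialling-out step of Robinson (1988). Let $\hat W_c$ be the matrix whose column for pattern $\sy$ is
\[
\hat\omega_c\,\frac{\nabla\hat\pi_{c,\sy}(t^c)}{\max\{\hat\pi_{c,\sy}(t^c),\eta\}}\in\R^L .
\]
With $c$ the cell of group $g$, and sums over the retained groups, define
\begin{equation}\label{ee}
\hat S(\vartheta)=\frac1n\sum_g\hat Z_g^\top\hat W_c\{\phi_g-\hat\pi_c(T_g(\vartheta))\},\qquad
\hat H(\vartheta)=\frac1n\sum_g\hat Z_g^\top\hat W_c\,\nabla\hat\pi_c(T_g(\vartheta))\,Z_g .
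\end{equation}
The Jacobian $\nabla\hat\pi_c$ has one row for each pattern. The \emph{update} of $\vartheta$ is $\vartheta+\hat H(\vartheta)^{-1}\hat S(\vartheta)$, or $\vartheta$ itself if $\hat H(\vartheta)$ is singular.

\subsection{The first-step estimation}

Let $\Theta_n$ be a $1/n$-net of $\Theta$ with $O(n^p)$ points. The first-step estimator $\tilde\theta$ minimizes
\begin{equation}\label{pilot}
\frac1G\sum_g\big|(1\{y_i=0\})_{i\in B_g^\circ}-q(T_g(\theta))\big|^2 .
\end{equation}
The minimum is over $\theta\in\Theta_n$ and over functions $q=\sum_cQ_cP_c$, where the matrices $Q_c$ have entries in $[-1,1]$.

Round $\tilde\theta$ to the grid $n^{-1/5}\Z^p$ and update it. Round the result to $n^{-1/3}\Z^p$ and update again. The outcome is our estimator $\hat\theta$, and $\hat H$ denotes the matrix used in the last update. The rounding is Le Cam's discretization device.

\section{Nonlinear models with spatial error: two examples}\label{s3}

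In both examples $r=0$. For comparison, suppose that the marginal mean is correctly specified as a known function of $\beta_0+\beta_1t_i(\theta)$. Let $\dot m$ be the derivative of the mean vector with respect to $(\beta_0,\beta_1,\theta)$, and let $\Sigma=\Var(y_D\mid X)$. By the Gauss--Markov inequality, the conditional sandwich variance of a GEE estimator is at least $(\dot m^\top\Sigma^{-1}\dot m)^{-1}$, whatever the groups and the working matrix. Let $V_n^{\rm GEE}$ be $n$ times the $\theta$-block of this matrix.

\subsection{Example 1. Count data with a multiplicative error}

Let $y_i$ be Poisson with mean $\exp(t_i+e_i)$, where $\E\exp\{8(t_0+e_0)\}<\infty$. The intercept is part of $e_i$. The multiplicative error $\exp(e_i)$ can otherwise have any stationary ergodic law. For the comparison we use the moving average
\begin{equation}\label{ex1}
e_i=\alpha+(\varepsilon_i+\varepsilon_{i+\mathbf u})/\sqrt2,\qquad \mathbf u=(1,0,\dots,0),
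\end{equation}
with independent standard normal $\varepsilon_i$.

\subsection{Example 2. Binary response data with a latent error}

Let $y_i=1\{t_i+e_i+\sigma\varepsilon_i>0\}$, where $\sigma>0$, $\E e_0^8<\infty$, and $\varepsilon$ is independent standard normal noise. This includes every spatial Probit model whose stationary Gaussian error has a spectral density bounded away from zero, such as a stationary spatial autoregression. For the comparison we take
\begin{equation}\label{ex2}
e_i=\sqrt{1-\sigma^2}\,e_i^*,\qquad 0<\sigma<1 .
\end{equation}
The centered Gaussian field $e^*$ is independent across lines parallel to $\mathbf u$. On each line its spectral measure is the Riesz product $\prod_{k\ge1}\{1+\frac12k^{-1/2}\cos(3^k\omega)\}\,d\omega/2\pi$. The marginal model is the ordinary Probit model for every $\sigma$.

\section{Theorems}\label{s4}

\subsection{The efficiency bound and its attainment}

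For a function $v$ on $\R^{\cN}$, define the seminorm $\cD_\theta(v)=\{\E\Var(v(t_\cN)\mid T(\theta))\}^{1/2}$.

\begin{itemize}
\item[A.2)] $f>0$. For all $y$ and $e_0$, the function $f(y\mid\cdot,e_0)$ extends holomorphically to $\{\max_j|\operatorname{Im}t_j|<1/C\}$, with modulus at most $C^{1+y}$. For each $e_0$, the series $\sum_y|\nabla^kf(y\mid t,e_0)|$, $k=1,2$, converge locally uniformly in real $t$.
\item[A.3)] $\E\exp(|x_0|/C)<\infty$. Given $(t_j)_{j\ne0}$, the index $t_0$ has a density bounded by $C$.
\item[A.4)] There are nonrandom $\rho(m)\downarrow0$ such that $X$ is $\rho^*$-mixing with these coefficients, both under its own law and under almost every conditional law given $T$.
\item[A.5)] $e$ is stationary and ergodic, and $\E\sup_{|\delta|\le1}|\nabla^k\log f(y_0\mid t_\cN+\delta,e_0)|^8<\infty$ for $k=1,2$.
\item[A.6)] (Identifiability) Let $\kappa(t)=\E f(0\mid t,e_0)$. Then $\cD_\theta(\kappa)\ge|\theta-\theta_0|/C$ on $\Theta$, and $J$ is nonsingular.
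\end{itemize}

\noindent\textbf{Remark.} The limit $J$ exists under A.1)--A.5), by Lemma \ref{l2}. Condition A.4) concerns only the regressors and requires no rate. Section \ref{cases} verifies all the conditions for both examples under either of the following designs.
\begin{itemize}
\item[(I)] The $x_i$ are i.i.d.\ with an exponential moment, and $\Var(z_0)$ is nonsingular. The conditional density of $w_0$ given $z_0$ is bounded, positive and jointly continuous.
\item[(G)] $X$ is a stationary Gaussian field with a continuous, positive definite spectral density matrix.
\end{itemize}

We now define local alternatives. Let $\mathcal V$ consist of the real functions $v(t_A)$, with $A$ finite, that are the sum of an affine function and a trigonometric polynomial. For $h\in\R^p$ and $v\in\mathcal V$, let $P_{n,h,v}$ be the law of $(X,y_D)$ when each index $t_i$ in \eqref{model} is replaced by
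\[
t_i(\theta_n)-n^{-1/2}v(t_{i+A}(\theta_n)),\qquad \theta_n=\theta_0+h/\sqrt n .
\]
This is again a model satisfying A.1) and A.2). Its parameter is $\theta_n$ and its link has changed. \emph{The laws of $X$ and $e$ have not changed.}

\begin{theorem}[Efficiency bound]\label{t1}
Assume A.1)--A.6). Let $\mathcal L\ge0$ be a bounded, continuous, symmetric loss with convex sublevel sets. Every sequence of estimators $\check\theta$ satisfies
\begin{equation}\label{lam}
\sup_{F}\liminf_{n\to\infty}\max_{(h,v)\in F}\E_{n,h,v}\,\mathcal L\big(\sqrt n(\check\theta-\theta_n)\big)\ \ge\ \E\,\mathcal L\big(N(0,J^{-1})\big),
\end{equation}
where $F$ ranges over the finite subsets of $\R^p\times\mathcal V$. If $\mu_0$ is a function of $t_0$ alone, functions $v$ of $t_0$ alone suffice. If $\mu_0$ is affine in $t_0$, affine functions of $t_0$ suffice.
\end{theorem}

\begin{theorem}[Attainment]\label{t2}
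Under A.1)--A.6),
\[
\sqrt n(\hat\theta-\theta_0)=J^{-1}\Delta_n+o_p(1)\Rightarrow N(0,J^{-1}),\qquad \hat H\to_pJ .
\]
Moreover, $\sqrt n(\hat\theta-\theta_n)\Rightarrow N(0,J^{-1})$ under every $P_{n,h,v}$. Hence $\hat\theta$ attains equality in \eqref{lam}.
\end{theorem}

An affine function of $t_0$ changes only the intercept and the scale of the index. So when $\mu_0$ is affine in $t_0$, the estimator $\hat\theta$ is efficient in the \emph{parametric} model with index $\beta_0+\beta_1t_i(\theta)$, in which $f$ and the entire law of $e$ are known. Correctly specified full maximum likelihood cannot then improve on it in the sense of \eqref{lam}. The affine condition is a spatial version of the condition of Ruud (1983). It holds for i.i.d.\ elliptical regressors, and for design (G) when $\Cov(x_i,x_j)$ is a scalar function of $i-j$ times a fixed matrix.

For any i.i.d.\ design, $\mu_0$ is a function of $t_0$, so the bound also holds when $r$ is known. For general dependent designs the least favorable alternatives enlarge $r$. Our efficiency statement then refers to model \eqref{model} with unknown $r$.

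The next result compares $J^{-1}$ with the best variance available to GEE.

\begin{proposition}\label{p1}
Let the $x_i$ be independent standard normal vectors. In the Poisson model \eqref{ex1} and the Probit model \eqref{ex2}, conditions A.1)--A.6) hold and
\[
V_n^{\rm GEE}\succeq\tfrac1{12}(\E s_0^2)\,J^{-1}+o_p(1).
\]
The factor $\E s_0^2$ tends to infinity as $\alpha\to\infty$ in \eqref{ex1}, and as $\sigma\to0$ in \eqref{ex2}.
\end{proposition}

\subsection{Variance estimation without stationary errors}

Now let $(e_j)_{j\in D}$ be a nonrandom array, which may change with $n$. Define
\begin{equation}\label{bar}
\bar\pi(t)=\frac1G\sum_g\E[\phi_g\mid T_g=t],\quad \bar s_g=\nabla\log\bar\pi_{\sy_g}(T_g),\quad M_g=\E[Z_g\mid T_g],\quad U_g=(Z_g-M_g)^\top\bar s_g .
\end{equation}
For large $n$ the boundary layer is wider than $r$, so \eqref{model} defines $\bar\pi$ at every $t$. Put $J_n=n^{-1}\sum_g\E U_gU_g^\top$.

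\begin{itemize}
\item[B.1)] $n^{-1}\sum_{j\in D}\E|\lambda_j|^8=O(1)$.
\item[B.2)] For large $n$, the function $\kappa_n=n^{-1}\sum_{j\in D}f(0\mid\cdot,e_j)$ satisfies $\cD_\theta(\kappa_n)\ge|\theta-\theta_0|/C$ on $\Theta$.
\item[B.3)] $\liminf_n\lambda_{\min}(J_n)>0$.
\end{itemize}

\begin{theorem}[Robust inference]\label{t3}
For nonrandom $e$, under A.1)--A.4) and B.1)--B.3),
\[
\hat H-J_n\to_p0,\qquad \sqrt n\,J_n^{1/2}(\hat\theta-\theta_0)\Rightarrow N(0,I_p).
\]
In particular, $n(\hat\theta-\theta_0)^\top\hat H(\hat\theta-\theta_0)\Rightarrow\chi^2_p$.
\end{theorem}

In both examples, under design (I) or (G), conditions B.1)--B.3) hold for every uniformly bounded array $e$. The count example needs $\E\exp(8t_0)<\infty$.

\section{Appendix}\label{s5}

We generate each $y_j$ from $(t_{j+\cN},e_j)$ and an independent uniform variable. Adjoining these uniforms to $X$ preserves the mixing coefficients, as one sees by integrating them out. Under A.4) and A.5), the field $(X,e,Y)$ is ergodic, since it is a factor of the product of a mixing system and an ergodic system. Put $\cG=\sigma(T,Y,e)$. By A.1), the conditional law of $Z$ given $\cG$ equals its conditional law given $T$.

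\subsection{Some useful lemmas}

The inequalities in the first lemma follow Bradley (1992) and Bryc and Smole\'nski (1993).

\begin{lemma}\label{l1}
Let $V$ be $\rho^*$-mixing. Let $A_g$ be finitely many centered real variables, each a function of $V$ on its own finite set.
\begin{itemize}
\item[(i)] If the sets are at mutual distance at least $m$ and $\rho(m)<1$, then
\[
\Big|\E\Big(\sum A_g\Big)^2-\sum\E A_g^2\Big|\le\frac{2\rho(m)}{1-\rho(m)}\sum\E A_g^2 .
\]
\item[(ii)] Let $q\ge2$. If the sets are distinct single sites, or are far enough apart in terms of $q$ and $\rho$, then
\[
\Big\|\sum A_g\Big\|_q^2\le C\sum\|A_g\|_q^2,\qquad \E\Big(\sum A_g\Big)^4\le C\Big(\sum\E A_g^2\Big)^2+C\sum\E A_g^4 .
\]
The constant depends only on $q$ and $\rho$.
\item[(iii)] Let the sets be the sites of $D$ or the groups. If $\sum\E A_g^2=O(n)$, $\sum\E A_g^4\le n^{1+o(1)}$ and $n^{-1}\Var(\sum A_g)\to v$, then $n^{-1/2}\sum A_g\Rightarrow N(0,v)$.
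\end{itemize}
\end{lemma}

\begin{proof}
Split the terms into two sums $S',S''$ by fair coin tosses. Put $a=\sum\E A_g^2$ and $a'=\E(\sum A_g)^2-a$. Averaged over the tosses, $\E S'S''$ equals $a'/4$ and $\E S'^2+\E S''^2$ equals $a+a'/2$. Thus $|a'|\le2\rho(m)(a+|a'|/2)$, which gives (i).

Centered conditional expectation between separated sets has norm at most $\rho(m)$ on $L^2$ and at most $2$ on $L^\infty$. By interpolation, its norm on $L^q$ is at most $1/2$ for large $m$. Hence $\|S'-S''\|_q\ge\|S'\|_q-\|S''\|_q/2$, and the same holds with the roles exchanged. It follows that $\|\sum A_g\|_q\le4\|S'-S''\|_q$. Khintchine's inequality now gives $\E|\sum A_g|^q\le C\,\E(\sum A_g^2)^{q/2}$. Minkowski's inequality yields the first bound in (ii). Applying (i) to the centered squares yields the second. Single sites can be divided into finitely many well separated classes.

For (iii), consider a slab of thickness $O(\sqrt N)$ perpendicular to the first axis. By Cauchy--Schwarz, the sets meeting it contribute at most $nN^{-1/4+o(1)}$ to $\sum\E A_g^2$. Choose $k\to\infty$ with $k\le\log N$ and $k\rho(\lfloor\sqrt N\rfloor)\to0$. Deleting the sets that meet at most $k$ suitable slabs leaves at most $k$ blocks, at mutual distance at least $\sqrt N$, each contributing $O(n/k)$. The deleted sum is $o_p(\sqrt n)$, with variance $o(n)$, by (ii). The characteristic function of the rest factorizes over the blocks, up to an error $O(k\rho(\lfloor\sqrt N\rfloor))$. The block variances add up to $nv+o(n)$ by (i), and their fourth moments add up to $o(n^2)$ by (ii). Lyapunov's theorem finishes the proof.
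\end{proof}

Let $C_{ij}=\E[\xi_i\xi_j^\top\mid T]$. For real fields $a,a'$ put $V_n(a,a')=n^{-1}\sum_{i,j\in D}C_{ij}a_ia'_j$.

\begin{lemma}\label{l2}
Assume A.1)--A.5).
\begin{itemize}
\item[(i)] For each $\epsilon>0$ there are nonrandom weights $k_j$, finitely many of them nonzero, such that for all $a,a'$ and $n$,
\[
\Big|V_n(a,a')-\frac1n\sum_{i,j\in D}k_{i-j}C_{ij}a_ia_j'\Big|\le\frac\epsilon n\sum_{i\in D}(a_i^2+a_i'^2)\tr C_{ii}.
\]
\item[(ii)] If $a,a'$ are shift-equivariant functions of $(T,Y,e)$ with eighth moments, then $V_n(a,a')$ converges in $L^1$ to a constant $V(a,a')$. In particular $J=V(s,s)$ exists. Also $V(\zeta-s,s)=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition on $T$ and consider $\sum_{i\in D}c_i^\top\xi_i$ for fixed vectors $c_i$. Lay down cubes of side $m^2$, separated by corridors of width $m$, with a uniformly random offset. A site falls in a corridor with probability at most $d/m$. Use Lemma \ref{l1}(ii) for the corridors and Lemma \ref{l1}(i) for the cubes. The variance of the sum then differs from the offset average of the sum of the cube variances by at most
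\[
C\{m^{-1/2}+\rho(m)\}\sum|c_i|^2\tr C_{ii}.
\]
That average is $\sum k_{i-j}c_i^\top C_{ij}c_j$, where $k_{i-j}$ is the probability that $i$ and $j$ share a cube. Polarization gives (i).

The weighted sum in (i) converges in $L^1$ to $\sum_jk_j\E[C_{0j}a_0a_j']$ by the ergodic theorem. Letting $\epsilon\to0$ gives the limit in (ii). The last claim follows from $\E[\zeta_0-s_0\mid Y,T]=0$.
\end{proof}

The next lemma takes the place of a mixing condition on the errors given the data.

\begin{lemma}\label{l3}
Assume A.1)--A.5), and let $K_{ij}=\Cov(\zeta_i,\zeta_j\mid Y,T)$. Then $\|K_{0i}\|_2\to0$ as $|i|\to\infty$.
\end{lemma}

\begin{proof}
Draw $t_0'$ from the law of $t_0$ given $(t_j)_{j\neq0}$, conditionally independently of everything else. Put $u=t_0'-t_0$. Let $F=\prod_{j\in\cN}f_j$, and let $F'$ be this product with $t_0'$ in place of $t_0$. Define
\[
\tilde\zeta_i=\zeta_i-\E\big[\zeta_i\mid(y_j,t_j):|j-i|\le|i|/2\big].
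\]
For large $|i|$ this variable involves neither $t_0$ nor $y_\cN$. By stationarity and martingale convergence, $\epsilon_i=\|\E[\tilde\zeta_i\mid Y,T]\|_2\to0$.

For any bounded function $\psi$ of $(Y,T,t_0')$ we have $|\E\tilde\zeta_i\psi|\le\epsilon_i\|\psi\|_\infty$. Weighting by $F'/F$ generates $Y$ from $t_0'$ instead of $t_0$. These two variables are exchangeable given the other indices. So the weighting has the same effect as swapping them in $\psi$, and therefore
\begin{equation}\label{swap}
|\E[(F'/F-1)\tilde\zeta_i\psi]|\le2\epsilon_i\|\psi\|_\infty .
\end{equation}

Fix $M$ and $\delta>0$, and let $B=\{\max_{j\in\cN}y_j\le M\}$. By A.3), $P(0<|u|\le\delta\mid T)>0$ almost surely. Truncating $1\{0<|u|\le\delta\}/P(0<|u|\le\delta\mid T)$ gives a bounded function $\chi\ge0$ of $(T,t_0')$ with $\E[\chi\mid T]\le1$ and $\E\chi\ge1-\delta$. We can arrange that it vanishes unless $\delta'\le|u|\le\delta$, for some $\delta'>0$. Take $\psi=\operatorname{sign}(K_{0i})1_B\chi/u$.

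On $B$, condition A.2) gives $|F'/F-1-u\zeta_0|\le C_Mu^2/F$. Integrating out $y_\cN$ cancels the factor $1/F$ and leaves at most $(M+1)^{|\cN|}$ terms. This remainder therefore contributes at most $C_M'\delta$ to \eqref{swap}. Also
\[
\E[\zeta_0\tilde\zeta_i\mid Y,T]=K_{0i}+s_0\E[\tilde\zeta_i\mid Y,T].
\]
We conclude that $\limsup_{|i|\to\infty}\E\{|K_{0i}|1_B\E[\chi\mid T]\}\le C_M'\delta$. The $K_{0i}$ are bounded in $L^4$. Letting $\delta\to0$ and then $M\to\infty$ gives convergence to zero in $L^1$, and hence in $L^2$.
\end{proof}

\subsection{Expansion of the estimator for nonrandom errors}

In this subsection $e$ is nonrandom, and A.1)--A.4) and B.1) hold. Call a sequence \emph{slow} if it is $O(\exp\{(\log\log n)^C\})$ for some $C$. Call it \emph{negligible} if its product with every slow sequence tends to zero. Thus $n^{-1/(CL)}$, $b$ and $\eta$ are negligible, while $1/b=n^{o(1)}$.

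The numbers of patterns and of monomials are slow. The number of cells is $n^\gamma$ times a slow factor. By A.2) and Cauchy's estimates, the derivatives of $\bar\pi$ of order up to $100L+1$ have a common slow bound. By A.3), the event $\max_{i\in D}|x_i|>\log^2n$ has probability smaller than any power of $n$. We leave it out of pointwise bounds; by H\"older's inequality it does not affect the moment bounds.

Let $\bE$ denote expectation for the data as seen from a uniformly chosen group. Under $\bE$, the regressor field has its stationary law and is independent of the choice of group. Hence $u_g=\phi_g-\bar\pi(T_g)$ satisfies $\bE[u_g\mid X]=0$, and also $\bE[\bar s_g\mid X]=0$. We will often use the following consequence of Lemma \ref{l1}. For any function $A_g$ of $(\phi_g,T_g,Z_g)$,
\begin{equation}\label{cheb}
\E\Big|\sum_g(A_g-\bE A_g)\Big|^2\le CG\,\bE|A_g|^2 .
\end{equation}

Let $\zeta_g^\circ$ be the gradient of $\sum_{j\in B_g^\circ}\log f_j$ with respect to $T_g$. Differentiating $\bar\pi$ gives Fisher's identity $\bar s_g=\bE[\zeta_g^\circ\mid\phi_g,X]$. Given $X$ and the group, the terms of $\zeta_g^\circ$ are independent and centered, and each involves $|\cN|$ coordinates. Therefore
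\begin{equation}\label{info}
\bE[\bar s_g\bar s_g^\top\mid X]\preceq\diag(\iota_i),\qquad \sum_i\bE\iota_i^4+\sum_i\bE\bar s_{g,i}^8=O(L).
\end{equation}
Here $i$ runs over the positions in a group, and $\iota_i=|\cN|\,\bE[\sum_{j\in B_g^\circ}(\partial\log f_j/\partial t_i)^2\mid X]$. Both sides of the matrix inequality are functions of $T_g$. In particular, $J_n=O(1)$. Each $U_g$ has mean zero, because $\phi_g$ and $Z_g$ are independent given $T_g$.

With $c$ the cell containing $T_g$, we also have
\begin{equation}\label{approx}
\sum_i\bE|\mu_i-M_{g,i}|^4+\sum_i\bE\big|\mu_i-\bE[z_i\mid c]\big|^4=o(L).
\end{equation}
To see this, approximate $\mu_0$ in $L^4$ by a bounded Lipschitz function of finitely many indices. At core positions, its translate is eventually a function of $T_g$ with oscillation $O(b)$ on cells. Conditional expectation contracts $L^4$, and only $o(L)$ positions lie outside the core. The complement of the cells counts as one more atom, whose probability tends to zero.

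Let $\Sigma_c=\E P_c(T_g)P_c(T_g)^\top$. Define $\omega_c$ from $\Sigma_c$ as $\hat\omega_c$ was defined from $\hat\Sigma_c$, and set $\omega_c=0$ outside the cells.

\begin{lemma}\label{l4}
The probability that $T_g$ falls where $\omega_c<1$ is negligible.
\end{lemma}

\begin{proof}
Put $k=100L$. We use the inequality of Brudnyi and Ganzburg (1973): if $q$ is a polynomial of degree at most $k$ on a unit cube in $\R^L$, and $A$ is a subset of volume $a>0$, then $\sup|q|\le(4L/a)^k\sup_A|q|$.

By A.3), $T_g$ has density at most $C^L$. Suppose that a cell has probability $\tau b^L=\tau n^{-\gamma}$, and rescale it to the unit cube. The inequality shows that $|q|\ge\{\tau/(8LC^L)\}^k\sup|q|$ on at least half of the cell's mass. If the coefficient vector of $q$ has unit length, then $1/\sup|q|$ is slow, by repeated use of Markov's inequality for derivatives of polynomials. So $\lambda_{\min}(\Sigma_c)$ is at least $n^{-\gamma}\tau^{2k+1}$ divided by a slow factor.

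If $\omega_c<1$, then $\lambda_{\min}(\Sigma_c)<2n^{-2\gamma}$. This forces $\tau$ to be at most a slow multiple of $n^{-\gamma/(2k+1)}$. The total volume of the cells is slow, and the probability outside them is negligible.
\end{proof}

\begin{lemma}\label{l5}
Let $n^{-1/3}\le\epsilon\le n^{-1/5}$, and let $\vartheta$ be nonrandom with $\delta=\theta_0-\vartheta=O(\epsilon)$. Then
\[
\hat S(\vartheta)=\hat H(\vartheta)\delta+\frac1n\sum_gU_g+o_p(n^{-1/2})+O_p(n^{1/20}\epsilon^2),\qquad \hat H(\vartheta)=J_n+o_p(1).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Removing the estimated coefficients.} Call a cell active if $\lambda_{\min}(\Sigma_c)\ge n^{-2\gamma}/2$. On an active cell, let $\Pi_c(T_g)$ be the population projection of $Z_g$ on $P_c(T_g)$. Elsewhere put $\Pi_c(T_g)=M_g$. Let $q_c$ be the Taylor polynomial of $\bar\pi$ at $t^c$, of degree $100L$. Let $W(t)$ have columns $\nabla\bar\pi_\sy(t)/\max\{\bar\pi_\sy(t),\eta\}$, and put $W_c=\omega_cW(t^c)$. Then $|W_c|\le n^{o(1)}$, and on active cells the coefficients of $\Pi_c$ are at most $n^{2\gamma+o(1)}$.

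Consider the averages over groups of the entries of
\[
P_cP_c^\top,\qquad P_c\operatorname{vec}(Z_g)^\top,\qquad P_cu_g^\top,\qquad 1_c\operatorname{vec}(Z_g)u_g^\top,
\]
with $P_c$ and the indicator $1_c$ evaluated at $T_g(\vartheta)$. There are $n^{\gamma+o(1)}$ such averages. By \eqref{cheb}, they all lie within $O_p(n^{-1/2+\gamma})$ of their means, simultaneously. The last two kinds have mean zero.

By A.3), $T_g(\vartheta)$ and $T_g$ lie in different cells with probability at most $n^{o(1)}\epsilon$. Otherwise their monomials differ by at most $n^{o(1)}\epsilon$. The first two kinds of averages are thus within $O_p(n^{o(1)}\epsilon)$ of their means at $\theta_0$. In particular, with probability tending to one, only active cells are retained.

Taylor's formula gives
\begin{equation}\label{taylor}
\phi_g=q_c(T_g(\vartheta))+\nabla\bar\pi(T_g(\vartheta))Z_g\delta+u_g+O(n^{o(1)}\epsilon^2).
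\end{equation}
The least squares formulas now give the following bounds, uniformly over active cells, with polynomials measured by their coefficients:
\begin{equation}\label{coef}
|\hat\omega_c-\omega_c|+|\hat\pi_c-q_c|+|\hat W_c-W_c|=O_p(n^{2\gamma+o(1)}\epsilon),\qquad |\hat\Pi_c-\Pi_c|=O_p(n^{4\gamma+o(1)}\epsilon).
\end{equation}
Within a cell, $\hat W_c$ is constant and $\hat Z_g$ is orthogonal to the polynomials $q_c$ and $\hat\pi_c$. Substituting \eqref{taylor} into \eqref{ee} therefore gives
\[
\hat S(\vartheta)=\hat H(\vartheta)\delta+\frac1n\sum_g\hat Z_g^\top\hat W_cu_g+O_p(n^{4\gamma+o(1)}\epsilon^2).
\]
The middle term is linear in the mean-zero averages above. Replacing $(\hat\Pi_c,\hat W_c)$ by $(\Pi_c,W_c)$ changes it by $O_p(n^{-1/2+6\gamma+o(1)}\epsilon)=o_p(n^{-1/2})$.

Next evaluate these nonrandom piecewise polynomials at $T_g$ instead of $T_g(\vartheta)$. Under $\bE$, the change in a summand has mean zero and second moment at most $n^{4\gamma+o(1)}\epsilon\to0$. By \eqref{cheb}, the middle term equals $n^{-1}\sum_g\tilde U_g+o_p(n^{-1/2})$, where
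\[
\tilde U_g=\{Z_g-\Pi_c(T_g)\}^\top W_cu_g
\]
and $c$ is from now on the cell of $T_g$. The same replacements, together with \eqref{cheb}, give
\begin{equation}\label{jac}
\hat H(\vartheta)=\frac Gn\bE\big[\{Z_g-\Pi_c(T_g)\}^\top W_c\nabla\bar\pi(T_g)Z_g\big]+o_p(1).
\end{equation}

\textbf{Step 2: $\bE|\tilde U_g-U_g|^2=o(L)$.} Write
\begin{equation}\label{split}
\tilde U_g-U_g=(Z_g-M_g)^\top(W_cu_g-\bar s_g)+\{M_g-\Pi_c(T_g)\}^\top W_cu_g .
\end{equation}
Up to slow factors, $W(t)$ is bounded by $\eta^{-1}$ and has Lipschitz constant $\eta^{-2}$. Its oscillation on a cell is therefore negligible. Up to a negligible term,
\[
|W_c\phi_g-\bar s_g|\le|\bar s_g|\,1\{\omega_c<1\text{ or }\bar\pi_{\sy_g}(T_g)<\eta\}.
\]
The second event has probability at most $\eta$ times the number of patterns. By Lemma \ref{l4} and \eqref{info},
\begin{equation}\label{learn}
\bE|W_c\phi_g-\bar s_g|^4\ \text{ is negligible.}
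\end{equation}
The vector $W_cu_g-\bar s_g$ is $W_c\phi_g-\bar s_g$ centered given $X$. So the first term of \eqref{split} is negligible in mean square.

For the second term, the conditional covariance of $W_cu_g$ given $X$ is at most
\[
W(t^c)\diag(\bar\pi(T_g))W(t^c)^\top .
\]
Since $b\eta^{-3}$ is negligible, this differs negligibly from $W(t)\diag(\bar\pi(t))W(t)^\top$ for every $t\in c$. By \eqref{info}, the latter is at most $\diag(\iota_i(t))$. Average over $t$, using the law of $T_g$ given $c$. The conditional covariance is then at most $\diag(\bE[\iota_i\mid c])$ plus a negligible multiple of the identity.

On each cell, $\Pi_c$ approximates every entry of $M_g$ in mean square at least as well as a constant does. The second term of \eqref{split} thus has second moment at most
\[
\sum_i\bE\Big\{\bE[\iota_i\mid c]\,\big|M_{g,i}-\bE[z_i\mid c]\big|^2\Big\}+o(1).
\]
This is $o(L)$ by Cauchy--Schwarz, \eqref{info} and \eqref{approx}.

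\textbf{Step 3: Conclusion.} Since $\bE\tilde U_g=\bE U_g=0$, Step 2 and \eqref{cheb} give the expansion of $\hat S$. Next, $\nabla\bar\pi(T_g)=\bE[u_g\bar s_g^\top\mid X]$. So the expectation in \eqref{jac} is $\bE[\tilde U_g\bar s_g^\top Z_g]$. By \eqref{info}, $\bE|\bar s_g^\top Z_g|^2=O(L)$. By Step 2, the expectation therefore equals $\bE[U_g\bar s_g^\top Z_g]+o(L)$. Conditioning on $(\phi_g,T_g)$ gives $\bE[U_g\bar s_g^\top M_g]=0$. Thus the expectation is $\bE U_gU_g^\top+o(L)$, as required.
\end{proof}

\begin{lemma}\label{l6}
If B.2) and B.3) also hold, then $\hat H=J_n+o_p(1)$ and
\[
\sqrt n(\hat\theta-\theta_0)=J_n^{-1}n^{-1/2}\sum_gU_g+o_p(1).
\]
\end{lemma}

\begin{proof}
For each $\theta$, the criterion \eqref{pilot} is a linear combination, with bounded coefficients, of $n^{\gamma+o(1)}$ averages of bounded variables that do not depend on the $Q_c$. Apply Lemma \ref{l1}(ii) with a high moment, and take a union bound over these averages and over $\Theta_n$. The criterion is then uniformly within $O_p(n^{-1/2+3\gamma})$ of its expectation.

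For a core position $i$, let $\kappa^i$ be the average over groups of $f(0\mid\cdot,e_j)$, with $j$ at that position. Up to a constant, the expected criterion is
\[
\sum_i\|\kappa^i(t_{i+\cN})-q_i(T_g(\theta))\|_2^2\ \ge\ \sum_i\cD_\theta(\kappa^i)^2 .
\]
Take the net point nearest $\theta_0$ and the cellwise Taylor polynomials of the $\kappa^i$. Their coefficients lie in $[-1,1]$ for large $n$, and they make the left side $O(1/n)$. Hence the average $\bar\kappa$ of the $\kappa^i$ satisfies $\cD_{\tilde\theta}(\bar\kappa)=O_p(n^{-0.235})$.

For any differentiable $v$,
\begin{equation}\label{semi}
\cD_\theta(v)\le\|v(t_\cN)-v(t_\cN(\theta))\|_2\le|\theta-\theta_0|\,\Big\||z_\cN|\sup_{\theta'\in\operatorname{conv}\Theta}|\nabla v(t_\cN(\theta'))|\Big\|_2 .
\end{equation}
The cores omit $o(n)$ sites, so $\nabla(\bar\kappa-\kappa_n)\to0$ uniformly. By B.2) and \eqref{semi}, $\tilde\theta-\theta_0=o_p(n^{-1/5})$.

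With probability tending to one, the rounded value is one of a bounded number of nonrandom points within $O(n^{-1/5})$ of $\theta_0$. Lemma \ref{l5} applies to each of them. The first update therefore has error $O_p(n^{1/20-2/5})=o_p(n^{-1/3})$. Repeat the argument with $\epsilon=n^{-1/3}$. The remainder is now $O_p(n^{1/20-2/3})=o_p(n^{-1/2})$.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

\textbf{Step 1: The likelihood with observed errors.} Change the indices to $t_i+a_i/\sqrt n+a'_{n,i}/n$, where the changes depend only on $X$. Suppose that $a$ and an envelope of $a'_n$ are shift-equivariant and have all moments. Let $\Lambda_n$ be the ratio of the new value of $\prod_{j\in D}f_j$ to the old one.

The largest change among the indices involved tends to zero in probability. By A.2), both $\lambda_j$ and $\nabla^2\log f_j+\lambda_j\lambda_j^\top$ are centered given $(X,e)$. Taylor's formula, A.5) and the ergodic theorem give
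\begin{equation}\label{complete}
\log\Lambda_n=n^{-1/2}\sum_{j\in D}\lambda_j^\top a_{j+\cN}-\tfrac12I(a)+o_p(1),\qquad I(a)=\E(\lambda_0^\top a_\cN)^2 .
\end{equation}
The summands are independent given $(X,e)$. By Lyapunov's theorem and the ergodic theorem, the first term converges in law to $N(0,I(a))$. Both $\Lambda_n$ and its limit have mean one, so $\Lambda_n$ is uniformly integrable. The alternative $P_{n,h,v}$ has this form, with $a_i=h^\top z_i-v(t_{i+A})$.

\textbf{Step 2: Integrating out the errors.} Take $a_i=h^\top\xi_i$ and $a_n'=0$, and call the ratio $\Lambda_{n,h}$. Up to boundary terms that vanish in $L^2$, the first term of \eqref{complete} is
\[
h^\top\Delta_n+R_n,\qquad R_n=n^{-1/2}\sum_{i\in D}h^\top\xi_i(\zeta_i-s_i).
\]
Put $\tau^2=h^\top V(\zeta-s,\zeta-s)h$. Lemma \ref{l2} gives $I(a)=h^\top Jh+\tau^2$. Apply Lemma \ref{l1}(iii) given $\cG$, along subsequences on which the conditional variances converge almost surely. Its moment conditions hold by the pointwise ergodic theorem. We obtain
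\begin{equation}\label{cclt}
\text{the law of }(\Delta_n,R_n)\text{ given }\cG\text{ tends in probability to }N(0,J)\otimes N(0,\tau^2).
\end{equation}

We also need the law of $R_n$ given $(X,Y)$. For this we use the two-copy argument of Hoeffding (1952). Draw $e'$ from the law of $e$ given $(Y,T)$, conditionally independently of everything else. Define $\zeta'$ and $R_n'$ from $e'$. Then $R_n$ and $R_n'$ are i.i.d.\ given $(X,Y)$. For each fixed $j$, conditioning on $(Y,T)$ and using H\"older's inequality gives
\begin{align*}
\E\Big|\frac1n\sum_iC_{i,i+j}(\zeta_i-s_i)(\zeta'_{i+j}-s_{i+j})\Big|^2
&\le\frac1{n^2}\sum_{i,l}\E\,|C_{i,i+j}||C_{l,l+j}||K_{il}K_{i+j,l+j}|\\
&\le\frac C{n^2}\sum_{i,l\in D}\|K_{il}\|_2 .
\end{align*}
This tends to zero by Lemma \ref{l3}. Lemma \ref{l2}(i) then gives $V_n(\zeta-s,\zeta'-s)\to_p0$.

Apply Lemma \ref{l1}(iii) given $(\cG,e')$. It shows that $R_n$ and $R_n'$ converge jointly to independent $N(0,\tau^2)$ variables. For bounded continuous $\varphi$, the variance of $\E[\varphi(R_n)\mid X,Y]$ equals $\Cov(\varphi(R_n),\varphi(R_n'))$, which tends to zero. Thus the law of $R_n$ given $(X,Y)$ tends in probability to $N(0,\tau^2)$.

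The statistic $\Delta_n$ is tight and is a function of $(X,Y)$. Take the conditional expectation of $\min\{\Lambda_{n,h},M\}$, and then let $M\to\infty$ using uniform integrability. This yields
\[
\E[\Lambda_{n,h}\mid X,Y]=\exp\big(h^\top\Delta_n-\tfrac12h^\top Jh\big)+o_p(1).
\]
So the laws $Q_{n,h}$ of $(X,Y)$ under $\Lambda_{n,h}\,dP$ are locally asymptotically normal, with information $J$. For such a family, the H\'ajek--Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) gives \eqref{lam} with $Q_{n,h}$ in place of $P_{n,h,v}$ and with finite sets of $h$.

\textbf{Step 3: Returning to the model.} Fix $h$ and $\epsilon>0$. By martingale convergence and the density of trigonometric polynomials, some $v\in\mathcal V$ satisfies $\|v(t_A)-h^\top\mu_0\|_4\le\epsilon$. Let $\Lambda_{n,h,v}$ be its ratio from Step 1. By \eqref{complete}, $\log\Lambda_{n,h,v}-\log\Lambda_{n,h}$ is $o_p(1)$ plus a term with $L^2$ norm $O(\epsilon)$. Both ratios have mean one, so
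\[
\E|\Lambda_{n,h,v}-\Lambda_{n,h}|\le2\E\big[\Lambda_{n,h}\min\{1,|\log\Lambda_{n,h,v}-\log\Lambda_{n,h}|\}\big].
\]
By uniform integrability, the upper limit of the right side tends to zero with $\epsilon$. Hence $P_{n,h,v}$ approximates the law of $(X,y_D)$ under $Q_{n,h}$ arbitrarily well in total variation. The loss is bounded, so \eqref{lam} follows. In the two special cases of the theorem, $v$ can be chosen of the stated form. \qed

\subsection{Proof of Theorem \ref{t2}}

Define the quantities in \eqref{bar} conditionally on $e$. By the ergodic theorem, B.1) holds almost surely. By the ergodic theorem and A.2), $\nabla\kappa_n\to\nabla\kappa$ boundedly and locally uniformly, almost surely. So B.2) follows from A.6) and \eqref{semi}.

Write $\bar s_i$ for the entry of $\bar s_g$ at site $i$, and put $\bar s_i=0$ outside the groups. Expectations $\E$ now include $e$. Fisher's identity gives $\sum_{i\in D}\E\bar s_i^8=O(n)$.

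\textbf{Step 1: The group score approaches the full score.} We claim that
\begin{equation}\label{key}
\frac1n\sum_{i\in D}\E(\bar s_i-s_i)^2\to0 .
\end{equation}
Fix $R$, and let $s_i^R=\E[\zeta_i\mid(\min\{y_j,R\},t_j):|j-i|\le R]$. Consider a position farther than $R+r$ from the complement of the core, with $\ell\ge R$. There the entry of $\zeta_g^\circ$ is $\zeta_i$, and $s_i^R$ is the same function of $(\phi_g,T_g)$ in every group. Under $\bE$, the best such predictor of $\zeta_i$ is $\bar s_i$. The remaining $o(n)$ sites contribute $o(n)$ to the squared error, by H\"older's inequality. Letting $R\to\infty$ gives
\begin{equation}\label{upper}
\limsup_n\frac1n\sum_{i\in D}\E(\zeta_i-\bar s_i)^2\le\E(\zeta_0-s_0)^2 .
\end{equation}

Although $\bar s_i$ depends on $e$, it is close to a function of $(Y,T)$. To see this, let $\hat s_g=\hat W_c\phi_g$, computed at $\vartheta=\theta_0$, with $\hat s_g=0$ for dropped groups. This is a function of $(Y,T)$. By \eqref{coef} and \eqref{learn}, $n^{-1}\sum_g|\hat s_g-\bar s_g|^2\to_p0$. Clip the entries of both vectors at $\pm M$ and use bounded convergence. Then let $M\to\infty$, using the eighth moments of $\bar s_i$. This gives
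\[
\frac1n\sum_{i\in D}\E(\bar s_i-\E[\bar s_i\mid Y,T])^2\to0 .
\]
Since $\zeta_i-s_i$ is orthogonal to functions of $(Y,T)$,
\[
\E(\bar s_i-s_i)^2=\E(\zeta_i-\bar s_i)^2-\E(\zeta_0-s_0)^2+2\E\big[(\zeta_i-s_i)(\bar s_i-\E[\bar s_i\mid Y,T])\big].
\]
Averaging over $i$ and using \eqref{upper} proves \eqref{key}.

\textbf{Step 2: Identifying the influence function.} Write $U_g=U_g'+U_g''$, where
\[
U_g'=\sum_{i\in B_g}\xi_i\bar s_i,\qquad U_g''=\sum_{i\in B_g}(\mu_i-M_{g,i})\bar s_i .
\]
Let $U,U',U''$ be the sums over $g$. Apply Lemma \ref{l1}(ii) given $\cG$, and then H\"older's inequality and \eqref{key}. This gives
\[
\E|U'-\sqrt n\Delta_n|^2\le C\sum_{i\in D}\E[(\bar s_i-s_i)^2\tr C_{ii}]=o(n).
\]
In the same way, $\sum_g\E|U_g'|^2=O(n)$. By \eqref{info} and \eqref{approx}, $\sum_g\E|U_g''|^2=o(n)$.

Each $U_g'$ is centered given $\cG$, and each $U_g''$ is $\cG$-measurable, so the two families are orthogonal. The distance between groups tends to infinity. Apply Lemma \ref{l1}(i) to the $U_g$ given $e$, and to the $U_g'$ given $\cG$. We get
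\[
\E|U''|^2=\E|U|^2-\E|U'|^2=\sum_g(\E|U_g|^2-\E|U_g'|^2)+o(n)=\sum_g\E|U_g''|^2+o(n)=o(n).
\]
Hence $n^{-1/2}U-\Delta_n\to0$ in $L^2$. By Lemmas \ref{l1}(i) and \ref{l2},
\[
J_n=n^{-1}\E[UU^\top\mid e]+o_p(1)=\E[V_n(s,s)\mid e]+o_p(1)\to_pJ .
\]
Every subsequence thus has a further subsequence on which B.3) holds almost surely. Lemma \ref{l6}, applied given $e$, gives the expansion of $\hat\theta$ and $\hat H\to_pJ$. Asymptotic normality follows from \eqref{cclt}.

\textbf{Step 3: Local alternatives.} By \eqref{complete}, $\log\Lambda_{n,h,v}$ is the sum of $h^\top\Delta_n+R_n$, a $\cG$-measurable asymptotically normal variable, and $o_p(1)$. By \eqref{cclt}, it is jointly asymptotically normal with $\Delta_n$, and their covariance is $Jh$. Le Cam's third lemma gives $\Delta_n\Rightarrow N(Jh,J)$ under $\Lambda_{n,h,v}\,dP$. The expansion of $\hat\theta$ persists by contiguity, which proves the last claim. \qed

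\subsection{Proof of Proposition \ref{p1}}

Both error fields are Gaussian with covariances tending to zero, so they are ergodic. The other assumptions follow from Section \ref{cases}. Here the $\xi_i$ are i.i.d.\ $N(0,\Omega)$ and independent of $T$. Therefore $J=(\E s_0^2)\Omega$.

Let $\Xi$ have rows $\xi_i^\top$. Let $\Gamma$ be the diagonal matrix of derivatives of the marginal means with respect to their indices. Since $\mu_i$ is affine in $t_i$, the Schur complement formula gives
\[
V_n^{\rm GEE}\succeq n(\Xi^\top\Gamma\Sigma^{-1}\Gamma\Xi)^{-1}.
\]
Also $\Xi^\top\Xi/n\to\Omega$. It remains to show, in each model, that $\Gamma^{-1}\Sigma\Gamma^{-1}\succeq I/12$ and that $\E s_0^2\to\infty$.

\textbf{Poisson model.} The matrix $\Gamma^{-1}\Sigma\Gamma^{-1}-\Gamma^{-1}$ has diagonal entries $\exp(1)-1$. Its only other nonzero entries are $\exp(1/2)-1$, at lags $\pm\mathbf u$. Its eigenvalues are therefore at least $\{\exp(1/2)-1\}^2>1/12$.

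Fix an integer $k\ge1$ and put
\[
\psi=\sum_{|j|<k}(-1)^j(1-|j|/k)\{\log(1+y_{j\mathbf u})-\alpha-t_{j\mathbf u}\}.
\]
As $\alpha\to\infty$, each expression in braces converges in $L^2$ to $e_{j\mathbf u}-\alpha$. Hence $\E\psi^2\to1/k$. Let $\nu=\exp(t_0+e_0)$. Conditional independence and Poisson summation by parts give
\[
\E s_0\psi=\E(y_0-\nu)\log(1+y_0)=\E\,\nu\log\frac{y_0+2}{y_0+1}\to1 .
\]
The limit follows by dominated convergence, since $\E[\nu/(y_0+1)\mid\nu]\le1$. By Cauchy--Schwarz, $\liminf_{\alpha\to\infty}\E s_0^2\ge k$, and $k$ was arbitrary.

\textbf{Probit model.} Put $a_k=\frac12k^{-1/2}$. The Riesz product is singular because $\sum a_k^2=\infty$ (Zygmund, 1959, Chapter V, \S7). Its Fourier coefficients $r_j$ satisfy
\[
\sum_{j\ne0}|r_j|^3=\prod_k(1+a_k^3/4)-1<1/2 .
\]
Let $R$ be the correlation matrix of the latent errors $e_i+\sigma\varepsilon_i$. With $H_k$ the Hermite polynomials,
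\[
(\Gamma^{-1}\Sigma\Gamma^{-1})_{ij}=\sum_{k\ge1}H_{k-1}(t_i)H_{k-1}(t_j)R_{ij}^k/k! .
\]
Every term is a positive semidefinite matrix. For $k=3,4$, diagonal dominance gives $(R_{ij}^k)\succeq I/2$. The required bound follows from
\[
H_2(t)^2/6+H_3(t)^2/24=\{t^2(t^2-1)^2+4\}/24\ge1/6 .
\]

Along a line, $y_i-1/2$ is an odd function of the centered Gaussian sequence $t_i+e_i+\sigma\varepsilon_i$. Its Hermite expansion writes it as a nonzero multiple of $e_i$, plus white noise, plus terms of order at least three. The last part has summable covariances, hence a bounded spectral density. By singularity, there are trigonometric polynomials that tend to one in $L^2$ of the Riesz product and to zero in $L^2$ of Lebesgue measure. The corresponding linear filters of $y_i-1/2$ recover $e_0$. Thus $s_0=\zeta_0$, and
\[
\E s_0^2=\sigma^{-2}\,\E\Big[\frac{(\Phi')^2}{\Phi(1-\Phi)}\Big(\frac{t_0+e_0}\sigma\Big)\Big]\ge\frac{P(|t_0+e_0|\le\sigma)}{C\sigma^2}\ge\frac1{C'\sigma}.
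\]
This tends to infinity as $\sigma\to0$. \qed

\subsection{Proof of Theorem \ref{t3}}

The $U_g$ are centered. By \eqref{info}, $\sum_g\E|U_g|^2=O(n)$ and $\sum_g\E|U_g|^4\le n^{1+o(1)}$. By Lemma \ref{l1}(i), the variance of $n^{-1/2}\sum_gU_g$ is $J_n+o(1)$. Apply Lemma \ref{l1}(iii) to linear combinations, along subsequences on which $J_n$ converges. Lemma \ref{l6} then gives the result. \qed

\subsection{Two special cases}\label{cases}

\textbf{The links.} For complex $a$ with $|\operatorname{Im}a|\le1$, we have $|\exp\{ya-\exp(a)\}/y!|\le(\cos1)^{-y}$. The function $\Phi$ is bounded on horizontal strips. These facts give the bound in A.2) for the two examples, and the series condition is immediate. The logarithmic derivatives are $y-\exp(t+e_0)$ and $-\exp(t+e_0)$ for the Poisson link. For the Probit link they grow at most linearly. This gives the moments in A.5) and B.1). In both examples, $\kappa$ is monotone and $|\kappa'|$ is bounded below on compact sets. For a bounded array $e$, this holds uniformly for $\kappa_n$ and for the functions $\kappa^i$ of Lemma \ref{l6}.

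\textbf{The designs.} Conditions A.3) and A.4) are immediate under (I). Under (G), the interpolation variance of $t_0$ is positive, which gives A.3). For Gaussian families, maximal correlation equals maximal linear correlation (Kolmogorov and Rozanov, 1960). Approximating the spectral density uniformly by trigonometric polynomials therefore gives $\rho(m)\to0$. The field $\xi$ is Gaussian and independent of $T$. Its spectral density is a Schur complement, so it is also continuous and positive definite. This gives the conditional part of A.4).

\textbf{Identification.} Let $z,z'$ be independent draws of $z_0$ given $T(\theta)$, and put $t=t_0(\theta)$ and $\delta=\theta_0-\theta$. Then
\[
2\cD_\theta(\kappa)^2=\E\{\kappa(t+z^\top\delta)-\kappa(t+z'^\top\delta)\}^2 .
\]
On compact sets, the law of $(t,z,z')$ has a density that is bounded below, uniformly over $\Theta$. The reference measure is $dt\,P(dz)P(dz')$ under (I) and Lebesgue measure under (G). Restricting to a large compact set gives $\cD_\theta(\kappa)\ge|\delta|/C$. The same argument gives B.2).

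Finally, $\E[s_01\{y_0=0\}\mid T]=\kappa'(t_0)$, so $\E[s_0^2\mid T]\ge\kappa'(t_0)^2$. Under (I), $J=\E[s_0^2\Var(z_0\mid t_0)]$, and this conditional variance is nonsingular. Under (G), $J\succeq(\E s_0^2)I/C$. So $J$ is nonsingular in both designs. The same bounds, with $\bar s_{g,i}$ and $\kappa^i$ at the core positions, give B.3).

\end{document}
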